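# A Short Proof of the Minimax Rates for Cross-Coupled Mixed Affine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Obzherin et al. [1] showed that the Friedrichs angle between two affine channels controls the cost of smooth decentralized optimization under both. We give a short proof of their upper and lower complexity bounds, for strongly convex and for convex objectives. Both upper bounds follow from one lemma: a run of Nesterov's method on an augmented Lagrangian, followed by a least-squares multiplier update, halves the multiplier error. All lower bounds follow from one quadratic family. That family also gives the uniform strongly convex communication lower bound, which [1] does not establish.

## 1 Introduction

Optimal first-order complexities are known for consensus optimization [3, 12], general affine constraints [2], and coupled or mixed constraints [13, 14]. The model of [1] lets a shared variable appear in both a global equality and node-wise equalities:

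$$
\boxed{\ \min_{x_1,\dots,x_n,z}\ \sum_{i=1}^n f_i(x_i,z)\quad\text{s.t.}\quad \sum_{i=1}^n(A_ix_i+B_iz-b_i)=0,\quad C_ix_i=c_i,\quad D_iz=e_i.\ }\tag{CC-MAC}
$$

The constraints fall into two channels, which are normalized separately. The main result of [1] is that the number of affine calls then exceeds the optimal number of gradients by a factor $\chi_\times$ determined by the angle between the channels. It consists of Theorems 4.1 and 4.2 there (strongly convex) and Theorem 5.1 (convex). We prove all three.

**Contributions.**

- **One lemma for both upper bounds.** Acceleration enters only through the standard $O(1/T^2)$ estimate for an unconstrained problem. The multiplier is then controlled by Young's inequality and the triangle inequality. A fixed stage length gives the strongly convex rate, and a doubling length gives the log-free convex rate.
- **One family for all lower bounds.** The hard objective is nonnegative and small at the feasible point $0$. This bounds the radius, the multiplier and the initial energy at once, uniformly in the angle.

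Theorem 4.1 of [1] names a particular iteration, Cross-APAPC. The complexity bounds do not need it, but Appendix D analyzes it directly, so that the theorem is also covered as worded.

**Relation to prior and concurrent work.** The upper bounds in [1] rest on the primal–dual analysis of APAPC [2, 3]. Condat, Sadiev and Richtárik [4] obtain convex and strongly convex rates from one primal–dual Lyapunov inequality. Chen and Wei [5] reach the strongly convex optimum with a Lyapunov function containing cross terms; their convex rate assumes bounded iterates. These arguments track momentum and multiplier together at every step. Here the multiplier is frozen while momentum acts.

The closest algorithm is MIDEAL [6], a method of multipliers [7] with a polynomially preconditioned penalty and an accelerated inner solver. Its analysis covers strongly convex consensus problems, tracks the minimizers of the subproblems, and loses logarithms of the condition numbers. We compare each stage directly with the constrained solution, and we use the classical least-squares multiplier estimate (see [8]; a term of this kind also occurs in the dual step of [5]). Using a weighted polynomial bound for initialization and final repair is an idea of [1].

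The lower bound splits Nesterov's chain [10] between distant agents, as in [11–13], and uses the link constraints of [1]. Our main change is to spread the linear term over many coordinates.

**Closest comparison.**

| Step | Proof in [1] | Proof here |
|---|---|---|
| Geometry | Principal planes; splitting of the lifted row space | One distance inequality |
| Strongly convex upper bound | Convergence theorem of [2] | Lemma 4.1 |
| Convex upper bound | One-step inequality of [2], regularization path, energy transfer between stages, two filters | Lemma 4.1, one filter |
| Lower bounds | Several families, explicit multipliers, and the bounds of [2, 12] | One family |

## 2 Problem Class and Canonical Reformulation

We use the model of [1]. The constraints are consistent. Each $f_i$ is convex and $L_f$-smooth. In the strongly convex regime it is also $\mu_f$-strongly convex, and $\kappa_f=L_f/\mu_f$. The gossip matrix $W\succeq0$ has kernel $\operatorname{span}\{\mathbf 1\}$, and $\kappa_W$ is the ratio of its extreme positive eigenvalues.

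### 2.1 Canonical channels and the decentralized lift

Give agent $i$ a copy $z_i$ of $z$. Put $u=(x_i,z_i)_i$, $F(u)=\sum_if_i(x_i,z_i)$, $Hu=(A_ix_i+B_iz_i)_i$ and $\mathbf b=(b_i)_i$.

- Channel 1 requires that the blocks of $Hu-\mathbf b$ sum to zero and that $C_ix_i=c_i$.
- Channel 2 requires $D_iz_i=e_i$ and $z_1=\dots=z_n$.

The *canonical representation* has variable $w=u$ and objective $\Phi=F$.

The *lifted representation*, used when $n\ge2$ and $H\neq0$, has $w=(u,y)$, with $y$ in the space $\mathcal Y$ of block vectors with zero sum. Fix $\bar h\ge\|H\|^2$. Let $G\succeq0$ be a polynomial in $W\otimes I$ with range $\mathcal Y$ and positive eigenvalues between $\sqrt{3\bar h}$ and $O(\sqrt{\bar h})$. The sum constraint is replaced by $Hu+Gy=\mathbf b$, and

$$\Phi(w)=F(u)+\frac{\mu_f}{4\bar h}\|Hu+Gy-\mathbf b\|^2 .$$

Since $\operatorname{Range}G=\mathcal Y$, both representations are equivalent to (CC-MAC). We write $L,\mu$ and $\kappa=L/\mu$ for the constants of $\Phi$.

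### 2.2 Oracle and accuracy conventions

*Fixed-accuracy separate normalization* supplies channel $j$ in an equivalent form $K_jw=v_j$ with

$$a_0P_{U_j}\preceq K_j^\top K_j\preceq b_0P_{U_j}.$$

Here $P_{U_j}$ is the orthogonal projector onto the row space of the channel, and $a_0,b_0>0$ are universal constants. Let $Kw=v$ be the stacked system. A method receives an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ containing the positive spectrum of $K^\top K$. Put $\widehat\chi=\sqrt{\lambda_+/\lambda_-}$, and let $\sigma$ be the least positive singular value of $K$.

We count gradients ($N_\nabla$), products with $K$ or $K^\top$ ($N_{\rm aff}$), and neighbor rounds ($N_{\rm comm}$). In the supplied realization, a call to channel $j$ costs $s_j^{\rm comm}$ rounds. The lifted penalty gradient costs $O(s_1^{\rm comm})$ rounds.

Lower bounds concern linear-span methods. Memories start at zero. Each agent forms new vectors, including its output, by linear combinations and the permitted gradient, matrix and communication operations. The minimax cost of resource $r$ over a class is $\mathfrak C_r$.

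Fix a solution $w^\star$. Let $\Pi$ be the orthogonal projector onto $\mathcal N=\operatorname{Range}K^\top$, and set

$$p^\star=-\nabla\Phi(w^\star)=K^\top\lambda^\star,\qquad \mathcal D(w)=\Phi(w)-\Phi(w^\star)+\langle p^\star,w-w^\star\rangle,$$

with $\lambda^\star$ of minimum norm. The function $\mathcal D$ is nonnegative and $L$-smooth, so

$$\|\nabla\mathcal D(w)\|^2\le2L\,\mathcal D(w).\tag{1}$$

**Strongly convex accuracy** means $\|w-w^\star\|\le\varepsilon$. The initial point $w^0$ comes with an energy bound

$$R_E^2\ge\|w^0-w^\star\|^2+\frac\eta\theta\langle p^\star,\mathsf P^\dagger p^\star\rangle+\frac{2\eta(1-\tau)}\tau\mathcal D(w^0).\tag{2}$$

The parameters are those of Cross-APAPC:

$$\tau=\tfrac12\sqrt{\tfrac{19}{15\kappa}},\quad\eta=\tfrac1{4\tau L},\quad\theta=\tfrac{15}{19\eta},\qquad\text{so that}\qquad\tfrac\eta\theta=\tfrac1{4L\mu},\quad\eta\mu=\tfrac{15}{19}\tau .$$

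The matrix $I-\mathsf P$ is the Chebyshev residual polynomial of degree $\lceil\widehat\chi\rceil$ for $[\lambda_-,\lambda_+]$, evaluated at $K^\top K$. This polynomial equals $1$ at zero and has modulus less than $4/15$ on the interval, a classical fact [2, eq. (13)]. Hence $\frac{11}{15}\Pi\preceq\mathsf P\preceq\frac{19}{15}\Pi$.

**Convex accuracy**, with $\Phi=F$ and $L=L_f$, means

$$\Phi(w)-\Phi(w^\star)\le\varepsilon,\qquad\frac{LR}\sigma\|Kw-v\|\le\varepsilon.\tag{3}$$

The convex class is defined by

$$\|w^0-w^\star\|\le R,\qquad\sigma\|\lambda^\star\|\le\bar\Lambda LR,\qquad\chi_\times\le\Xi,\qquad\kappa_W\le\omega,$$

where $\Xi,\omega\ge1$ and $\chi_\times$ is defined next. As in [1, Appendix J], the supplied realization in this class costs $O(\sqrt{\kappa_W})$ rounds per affine call.

## 3 The Cross-Angle Geometry

Let $U,V$ be the row spaces of the canonical channels. Their Friedrichs cosine $c_F<1$ is the largest inner product between unit vectors of $U$ and $V$ orthogonal to $U\cap V$, or zero if there is no such pair [15]. Put

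$$\chi_\times=\sqrt{\frac{1+c_F}{1-c_F}} .$$

**Proposition 3.1 (Joint spectrum).** In either representation, the positive spectrum of $K^\top K$ lies in $[a_0/(6\chi_\times^2),\,2b_0]$. In the strongly convex regime, $\kappa=O(\kappa_f)$.

Thus $\widehat\chi=O(\chi_\times)$ for intervals that are tight up to constants, and a bound $\Xi\ge\chi_\times$ yields an interval with $\widehat\chi=O(\Xi)$. The converse below, Theorem E.2 of [1], is not needed for the rates.

**Proposition 3.2 (Sharpness).** Let $U,V\ne\{0\}$ and $U\cap V=\{0\}$. For any $K_1,K_2$ with these row spaces, the ratio of the extreme positive eigenvalues of $K^\top K$ is at least $\chi_\times^2$. Equality holds when $a_0=b_0=1$.

## 4 Accelerated Method from a Halving Lemma

Let $\ell=\lceil2\widehat\chi\rceil$. The Fejér kernel defines a polynomial $\psi$ of degree $\ell-1$ by

$$\psi(\lambda_+\sin^2\vartheta)=\Big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Big)^2 .$$

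It satisfies $\psi(0)=1$ and $0\le\psi(t)\le\lambda_-/(4t)$ on $(0,\lambda_+]$. Put $S=\psi(K^\top K)$ and $P=I-S$. Checking each eigenvalue gives

$$\tfrac34\Pi\preceq P\preceq\Pi,\qquad\|S\Pi\|\le\tfrac14,\qquad\|KS\|\le\tfrac\sigma4.\tag{4}$$

Since $1-\psi(t)$ is divisible by $t$, the vector $P(w-w^\star)$ is a polynomial in $K^\top K$ applied to $K^\top(Kw-v)$. It is therefore computable without knowing $w^\star$, using $O(\widehat\chi)$ affine calls. If $K=0$, take $P=0$ and omit the feasibility conditions.

> **Algorithm 1: $\operatorname{Stage}(w,p,T)$**
>
> 1. Set $y_0=\xi_0=w$.
> 2. For $j=0,\dots,T-1$, with $a=2/(j+2)$:
>    - $g=(1-a)y_j+a\xi_j$,
>    - $\xi_{j+1}=\xi_j-\frac{j+1}{98L}\big[\nabla\Phi(g)+p+48L\,P(g-w^\star)\big]$,
>    - $y_{j+1}=(1-a)y_j+a\xi_{j+1}$.
> 3. Return $w^+=y_T$ and $p^+=p-P\big(p+\nabla\Phi(w^+)\big)$.

A stage costs $T+1$ gradients and $O(\widehat\chi T)$ affine calls.

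**Lemma 4.1 (Halving).** Let $\Phi$ be convex and $L$-smooth, and let $h>0$. Suppose that $p\in\mathcal N$, $\|p-p^\star\|\le Lh$ and $\|w-w^\star\|\le hT/80$, with $T\ge1$. Then $p^+\in\mathcal N$ and

$$\mathcal D(w^+)+2L\|\Pi(w^+-w^\star)\|^2\le\frac{Lh^2}{32},\qquad\|p^+-p^\star\|\le\frac{Lh}2 .$$

**Theorem 4.2 (Strongly convex upper bound).** Fix either representation and put $T_{\rm sc}=\sqrt{\kappa_f}\max\{1,\log(R_E/\varepsilon)\}$. Starting from $(w^0,0)$, the iteration $(w,p)\leftarrow\operatorname{Stage}(w,p,\lceil80\sqrt\kappa\rceil)$ reaches accuracy $\varepsilon$ with

$$N_\nabla=O(T_{\rm sc}),\qquad N_{\rm aff}=O(\widehat\chi T_{\rm sc}),\qquad N_{\rm comm}=O\Big(\widehat\chi T_{\rm sc}\sum_js_j^{\rm comm}\Big).$$

Cross-APAPC satisfies the same bounds.

### 4.1 Minimax optimality

**Theorem 4.3 (Strongly convex lower bounds).** Let $\bar\kappa\ge2$, $\Xi,\omega\ge1$ and $0<\varepsilon\le1/400$. On the class with $\kappa_f\le\bar\kappa$, $\chi_\times\le\Xi$, $\kappa_W\le\omega$ and $\|w^0-w^\star\|=1$,

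$$\mathfrak C_\nabla=\Omega\big(\sqrt{\bar\kappa}\log\tfrac1\varepsilon\big),\qquad\mathfrak C_{\rm aff}=\Omega\big(\Xi\sqrt{\bar\kappa}\log\tfrac1\varepsilon\big),\qquad\mathfrak C_{\rm comm}=\Omega\big(\Xi\sqrt{\omega\bar\kappa}\log\tfrac1\varepsilon\big).$$

These bounds remain true on the subclass where $R_E=40$ satisfies (2).

The first two bounds are those of [1, Theorem 4.2]. The third replaces the radius-dependent communication bound given there with a uniform one.

## 5 Convex Extension

Put $T_{\rm cvx}=\sqrt{LR^2/\varepsilon}$ and $J=\lceil\log_2((1+\bar\Lambda)T_{\rm cvx})\rceil$. Every stage below starts again from $w^0$, so no bound on intermediate primal points is needed.

> **Algorithm 2: Continuation in the multiplier**
>
> 1. Set $p=-P\nabla\Phi(w^0)$.
> 2. For $s=0,\dots,J$, set $(w,p)\leftarrow\operatorname{Stage}(w^0,p,80\cdot2^s)$.
> 3. Repeat $w\leftarrow w-P(w-w^\star)$ exactly $J$ times, and return the result.

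**Theorem 5.1 (Log-free convex minimax complexity).** Fix $\bar\Lambda\ge1$. If $T_{\rm cvx}\ge50$, then on the convex class

$$\mathfrak C_\nabla=\Theta(T_{\rm cvx}),\qquad\mathfrak C_{\rm aff}=\Theta(\Xi T_{\rm cvx}),\qquad\mathfrak C_{\rm comm}=\Theta(\Xi\sqrt\omega\,T_{\rm cvx}).$$

Algorithm 2 meets the three upper bounds together. Its repair step uses $O_{\bar\Lambda}(\widehat\chi\log T_{\rm cvx})$ affine calls and no gradients.

## 6 Discussion and Conclusions

The upper bounds use the angle only to choose the degree of $\psi$, so they apply to any number of channels once a spectral interval is known. After filtering, a penalty of order $L$ is enough to contract the multiplier error by a constant factor. Each stage therefore needs only constant relative progress, and no extra logarithm appears.

As in the theorems of [1], the normalized channels and their realization are supplied. We do not revisit that paper's construction of normalizers, its raw matrix-product counts, or its nonsmooth extension.

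---

**Appendix roadmap.** Appendix A treats the geometry, B the upper bounds, C the lower bounds, and D the Cross-APAPC iteration.

## A Friedrichs Geometry and the Decentralized Lift

### A.1 Proof of Proposition 3.1

Write $u\in U+V$ as $a+b$, with $a\in U$ and $b\in V\cap(U\cap V)^\perp$. Then $|\langle a,b\rangle|\le c_F\|a\|\|b\|$, so $\|a\|^2+\|b\|^2\le\|u\|^2/(1-c_F)$. Applying Cauchy–Schwarz to $\|u\|^2=\langle P_Uu,a\rangle+\langle P_Vu,b\rangle$ gives

$$(1-c_F)\|u\|^2\le\|P_Uu\|^2+\|P_Vu\|^2.\tag{5}$$

In terms of the kernels $Z_1=U^\perp$ and $Z_2=V^\perp$, this implies for every $u$ the classical inequality

$$\operatorname{dist}(u,Z_1\cap Z_2)^2\le\chi_\times^2\big(\operatorname{dist}(u,Z_1)^2+\operatorname{dist}(u,Z_2)^2\big).\tag{6}$$

The lifted kernels are the graph $\{(u,Yu):u\in Z_1\}$ and $Z_2\times\mathcal Y$, where $Y=-G^\dagger H$ satisfies $\|Y\|^2\le1/3$. Let $w$ have distances $d_1,d_2$ from them, and let $(u',Yu')$ be its nearest point on the graph. Then $\operatorname{dist}(u',Z_2)\le d_1+d_2$. By (6), some $u''\in Z_1\cap Z_2$ lies within $\chi_\times(d_1+d_2)$ of $u'$. The point $(u'',Yu'')$ belongs to both lifted kernels, and its distance from $w$ is at most

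$$d_1+\tfrac2{\sqrt3}\chi_\times(d_1+d_2)\le\sqrt6\,\chi_\times\sqrt{d_1^2+d_2^2}.$$

So in both representations $\Pi/(6\chi_\times^2)\preceq P_{U_1}+P_{U_2}\preceq2\Pi$, which gives the spectral claim.

The lifted objective is handled as in [1]. Its Bregman divergence along an increment $(u,y)$ is at least

$$\tfrac{\mu_f}2\|u\|^2+\tfrac{\mu_f}{4\bar h}\big(\tfrac12\|Gy\|^2-\|Hu\|^2\big)\ge\tfrac{\mu_f}4\big(\|u\|^2+\|y\|^2\big).$$

The penalty is $O(\mu_f)$-smooth. We may thus take $\mu=\mu_f/2$ and $L=L_f+O(\mu_f)$. ∎

### A.2 Proof of Proposition 3.2

Choose unit vectors $a\in U$ and $b\in V$ with $\langle a,b\rangle=c_F$. By maximality, $b-c_Fa\in\operatorname{Ker}K_1$ and $c_Fb-a\in\operatorname{Ker}K_2$, so their images under $K$ are orthogonal. Their sum $(1+c_F)(b-a)$ and difference $(1-c_F)(a+b)$ therefore have images of equal norm. Both lie in $U+V$, and their squared norms have ratio $\chi_\times^2$. This proves the lower bound.

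For equality, combine (5) with $\|P_U+P_V\|\le1+c_F$. The latter holds because $P_U+P_V=\Sigma\Sigma^\top$ for the sum map $\Sigma:U\times V\to U+V$, and $\|\Sigma\|^2\le1+c_F$. ∎

## B The Halving Lemma and the Upper Bounds

### B.1 Proof of Lemma 4.1

The loop is Nesterov's method for the convex, $49L$-smooth function

$$\phi(x)=\Phi(x)+\langle p,x\rangle+24L\langle x-w^\star,P(x-w^\star)\rangle .$$

Its usual guarantee holds against any comparison point [9], in particular against $w^\star$:

$$\phi(w^+)-\phi(w^\star)\le\frac{98L\|w-w^\star\|^2}{T^2}\le\frac{Lh^2}{64}.\tag{7}$$

To check this, let $\delta_j=\phi(y_j)-\phi(w^\star)$. Smoothness, convexity and the update of $\xi_j$ give

$$
\begin{aligned}
\delta_{j+1}&\le(1-a)\delta_j+a\langle\nabla\phi(g),\xi_{j+1}-w^\star\rangle+\tfrac{49La^2}2\|\xi_{j+1}-\xi_j\|^2\\
&\le\tfrac j{j+2}\delta_j+\tfrac{98L}{(j+1)(j+2)}\big(\|\xi_j-w^\star\|^2-\|\xi_{j+1}-w^\star\|^2\big).
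\end{aligned}
$$

Multiplying by $(j+1)(j+2)$ and summing proves (7).

Now put $d=\|\Pi(w^+-w^\star)\|$. Since $p-p^\star\in\mathcal N$ and $P\succeq\frac34\Pi$,

$$\phi(w^+)-\phi(w^\star)\ge\mathcal D(w^+)-Lhd+18Ld^2\ge\mathcal D(w^+)+2Ld^2-\frac{Lh^2}{64}.$$

Together with (7), this is the first claim. Next,

$$p^+-p^\star=S(p-p^\star)-P\nabla\mathcal D(w^+)\in\mathcal N .$$

By (4) and (1), its norm is at most $Lh/4+\sqrt{2L\cdot Lh^2/32}=Lh/2$. ∎

### B.2 Proof of Theorem 4.2

Put $h_s=3R_E2^{-s}/\sqrt\kappa$. We claim that after $s$ stages

$$\|w-w^\star\|\le\sqrt\kappa\,h_s,\qquad\|p-p^\star\|\le Lh_s .$$

For $s=0$ this follows from (2), whose middle term is at least $\frac{15}{76}\|p^\star\|^2/(L\mu)$. If the claim holds for $s$, Lemma 4.1 applies with $h=h_s$ and gives the next multiplier bound. It also gives $\frac\mu2\|w^+-w^\star\|^2\le\mathcal D(w^+)\le Lh_s^2/32$, so $\|w^+-w^\star\|\le\sqrt\kappa\,h_s/4$.

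The error after $s$ stages is thus at most $3R_E2^{-s}$. Each stage uses $O(\sqrt{\kappa_f})$ gradients and $O(\widehat\chi\sqrt{\kappa_f})$ affine calls, which yields the three counts. Appendix D proves the assertion about Cross-APAPC. ∎

### B.3 Proof of the upper bounds in Theorem 5.1

Put $h_s=(1+\bar\Lambda)R2^{-s}$. The initial multiplier lies in $\mathcal N$ and satisfies

$$p-p^\star=-SK^\top\lambda^\star-P\nabla\mathcal D(w^0).$$

By (4), $\|p-p^\star\|\le\sigma\|\lambda^\star\|/4+LR\le Lh_0$. Since $\|w^0-w^\star\|\le2^sh_s$, induction shows that Lemma 4.1 applies at stage $s$ with $h=h_s$.

Let $w$ be the output of the last stage, and put $d=\|\Pi(w-w^\star)\|$. Since $Lh_J^2\le\varepsilon$,

$$\mathcal D(w)+2Ld^2\le\varepsilon/32,\qquad\text{and hence}\qquad LRd\le\varepsilon T_{\rm cvx}/8 .$$

The returned point is $\bar w=w^\star+S^J(w-w^\star)$. By (4), $\|\bar w-w\|\le d$ and

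$$\frac{LR}\sigma\|K\bar w-v\|\le4^{-J}LRd\le\frac\varepsilon{8(1+\bar\Lambda)}.$$

Smoothness and (1) give $\mathcal D(\bar w)\le2\mathcal D(w)+Ld^2\le\varepsilon/16$. Therefore

$$\Phi(\bar w)-\Phi(w^\star)=\mathcal D(\bar w)-\langle\lambda^\star,K\bar w-v\rangle\le\frac\varepsilon{16}+\frac\varepsilon8,$$

and (3) holds.

The stages use $O(2^J)=O((1+\bar\Lambda)T_{\rm cvx})$ gradients, each accompanied by $O(\widehat\chi)$ affine calls. The repair uses $O(\widehat\chi J)$ calls. Finally, $\widehat\chi=O(\Xi)$ and each call costs $O(\sqrt\omega)$ rounds. ∎

## C One Hard Family and the Matching Lower Bounds

**The network.** Take $n=3M$ agents in consecutive groups $V_1,V_2,V_3$ of size $M$, and let $W$ be the graph Laplacian.

- If $\omega\ge4$, use a path with $M=\lfloor\sqrt\omega/2\rfloor$. Then $\kappa_W=\cot^2(\pi/(6M))\le4M^2\le\omega$.
- If $\omega<4$, use a triangle. Then $M=1$ and $\kappa_W=1$.

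In both cases $M\ge\sqrt\omega/4$, and $V_1$ and $V_3$ are at distance at least $M$.

**The chain.** Given $\kappa=L/\mu>1$ and $\Xi\ge1$, define $t$, $\nu$, $r\in(0,1)$ and $k$ by

$$t=\frac{\Xi-\Xi^{-1}}2,\qquad\nu=\frac{\kappa(1+t^2)-1}6=\frac r{(1-r)^2},\qquad k=\Big\lceil\frac1{1-r}\Big\rceil .$$

For $q>k$, let $\Delta$ be the symmetric matrix on $\mathbb R^q$ with

$$\langle z,\Delta z\rangle=(1-r)z(1)^2+\sum_{j=1}^{q-1}\big(z(j)-z(j+1)\big)^2+(1-r)z(q)^2 .$$

Assign these $q+1$ terms alternately to $2\|Q_1z\|^2$ and $2\|Q_3z\|^2$, with $Q_1,Q_3\succeq0$, and put $Q_2=0$. Each $Q_g$ is block diagonal with blocks of size at most two, and $\|Q_g\|\le1$. Exactly one of $Q_1,Q_3$ couples any given pair of consecutive coordinates.

**The instance.** Let $\mathbf 1_k$ be the indicator vector of the first $k$ coordinates. Put $s_1=3\cdot\mathbf 1_k$ and $s_2=s_3=0$. Agent $i\in V_g$ has the objective and constraint

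$$f_i(x_i,z)=\frac L2\|x_i\|^2+\frac{L-\mu}2\|Q_gz\|^2+\frac\mu2\|z-s_g\|^2,\qquad x_i=tQ_gz .$$

Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Giving each agent its own block of rows in the coupled equality makes this an instance of (CC-MAC). We use the canonical representation with $w^0=0$.

Vectors in $U$ have the form $(a_i,-tQ_ga_i)_i$, while vectors in $V$ have no $x$-component. Hence $c_F\le t/\sqrt{1+t^2}$ and $\chi_\times\le t+\sqrt{1+t^2}=\Xi$.

Normalize channel 1 by the local factors $(I+t^2Q_g^2)^{-1/2}$. Take normalized channel 2 to be subtraction of the mean of the $z_i$, which is a polynomial in $W$ of degree less than $n=O(\sqrt{\kappa_W})$.

When counting affine calls, we take $M=1$ and let a single agent hold all three blocks, with mean subtraction as its matrix $D_1$. The objective and channels are unchanged, and communication is unavailable. When counting gradients, we take $\Xi=1$, so that $t=0$.

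**Lemma C.1.** Put $R=3\sqrt{Mk}$.

(a) We have $\mathcal D(0)\le\mu R^2/2$, $\|w^\star\|\le R$ and $\sigma\|\lambda^\star\|\le\|p^\star\|\le\sqrt{L\mu}\,R$.

(b) Fix an integer $N\ge0$ and take $q$ large enough. Suppose that a method, on the corresponding version of the instance, uses fewer than $(N+1)M$ rounds, or at most $N$ affine calls, or at most $N$ gradients. Then

$$\|w_{\rm out}-w^\star\|\ge\frac R{20}\exp\Big(-\frac{15N}{\Xi\sqrt{\kappa-1}}\Big).\tag{8}$$

Rescaling $s_1$ gives the same statements for any prescribed $R>0$.

### C.1 Proof of Lemma C.1

**Radius and multiplier.** The point $0$ is feasible, $F\ge0$, and $F(0)=\mu R^2/2$. Thus

$$\tfrac\mu2\|w^\star\|^2\le\mathcal D(0)=F(0)-F(w^\star)\le\tfrac\mu2R^2,\qquad\|p^\star\|^2\le2LF(w^\star)\le L\mu R^2 .$$

Since $\lambda^\star\in\operatorname{Range}K$, we also have $\sigma\|\lambda^\star\|\le\|p^\star\|$. This proves (a).

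**The solution.** Eliminating the $x_i$ shows that the optimal shared variable solves $(I+\nu\Delta)z^\star=\mathbf 1_k$. With the conventions $z(0)=rz(1)$ and $z(q+1)=rz(q)$, we have $(\Delta z)(j)=2z(j)-z(j-1)-z(j+1)$ for all $1\le j\le q$. Substitution then gives the Kac–Murdock–Szegő identity [16]: the matrix $I+\nu\Delta$ maps $(r^{|j-l|})_j$ to $\frac{1+r}{1-r}$ times the $l$th basis vector. Summing over $l\le k$ and using $r^k\le1/e$, we obtain

$$z^\star(j)=\frac{1-r^k}{1+r}\,r^{j-k}\ge0.31\,r^{j-k}\qquad(k\le j\le q).\tag{9}$$

**Propagation.** We claim that the output blocks $z_i$, $i\in V_3$, vanish in all coordinates $j\ge k+3N$. If $N=0$, no nonzero vector reaches $V_3$, so assume $N\ge1$.

Every stored vector consists of blocks in $\mathbb R^q$. Call the largest index of a nonzero coordinate in any block the *level*. Local work in group $g$ only forms linear combinations, adds multiples of $s_g$, and applies functions of $Q_g$.

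Suppose the level is at most $j$, where $j\ge k$. Only one outer group can create coordinate $j+1$. Only the other can create coordinate $j+2$, and it must first receive coordinate $j+1$, which takes at least $M$ rounds. So the level is at most $j+1$ until immediately after $M$ further rounds. With fewer than $(N+1)M$ rounds in total, the final level is at most $k+N+1<k+3N$.

In the one-agent version, an affine call amounts to local work and one round on the triangle, so the same bound holds. When $t=0$, only gradients involve $Q_g$ or $s_g$, and each raises the level from $j$ to at most $\max\{k,j+1\}$. The claim follows in all three cases.

**The tail.** We have $\sum_{i\ge0}r^{2i}>\frac1{2(1-r)}>k/4$. For large $q$, the claim and (9) therefore give

$$\|w_{\rm out}-w^\star\|^2\ge M\cdot0.31^2\,r^{6N}\cdot\frac k4\ge\Big(\frac R{20}\Big)^2r^{6N}.$$

Finally, $\log(1/r)\le(1-r)/\sqrt r=\nu^{-1/2}$. Since $1+t^2\ge\Xi^2/4$, we have $\nu\ge(\kappa-1)\Xi^2/24$. As $3\sqrt{24}<15$, this proves (8). ∎

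### C.2 Proof of Theorem 4.3

Suppose a method solves the whole class within one of the budgets in Lemma C.1(b). Take $\kappa=\bar\kappa$, choose $q$ large for this $N$, and scale so that $\|w^\star\|=1$.

Part (a) gives $R\ge1$. Applying (8) to the zero output, with $N=0$, gives $R\le20$. By (a), the right side of (2) is at most $(1+\frac{15}{44}+\frac{15}{19})R^2\le40^2$. The instance thus belongs to the stated subclass, and (8) forces

$$N\ge\frac{\Xi\sqrt{\bar\kappa-1}}{15}\log\frac1{20\varepsilon}\ge\frac{\Xi\sqrt{\bar\kappa-1}}{30}\log\frac1\varepsilon .$$

This is the affine bound. Taking $\Xi=1$ gives the gradient bound. For communication, take $N=\lfloor N_{\rm comm}/M\rfloor$ and use $M\ge\sqrt\omega/4$. ∎

### C.3 Proof of the lower bounds in Theorem 5.1

Take $\mu=2000\,\varepsilon/R^2$. Then $\kappa=T_{\rm cvx}^2/2000\ge5/4$, so $\sqrt{\kappa-1}\ge\sqrt{\kappa/5}=T_{\rm cvx}/100$. By Lemma C.1(a), $\sigma\|\lambda^\star\|\le LR$ and the instance lies in the convex class. Any point satisfying (3) has

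$$\frac\mu2\|w-w^\star\|^2\le\mathcal D(w)=F(w)-F(w^\star)+\langle\lambda^\star,Kw-v\rangle\le2\varepsilon,$$

so $\|w-w^\star\|\le R/22$. By (8),

$$N\ge\frac{\log1.1}{1500}\,\Xi\,T_{\rm cvx}.$$

The three bounds follow as in C.2. ∎

## D The Cross-APAPC Iteration

This appendix proves the last sentence of Theorem 4.2 and is not used elsewhere. It is a condensed form of the energy argument of [2, 3].

The iteration of [1, Algorithm 1] commutes with translations, so take $w^\star=0$. It starts from $w=f=w^0$ and $p=0$. With $\beta=2\tau/(2-\tau)$, one step is

$$
\begin{aligned}
g&=\tau w+(1-\tau)f,&\tilde w&=\frac{w-\eta(\nabla\Phi(g)-\mu g+p)}{1+\eta\mu},&p^+&=p+\theta\mathsf P\tilde w,\\
w^+&=\tilde w-\frac{\eta(p^+-p)}{1+\eta\mu},&f^+&=g+\beta(w^+-w).
\end{aligned}
$$

Put $\delta=w^+-w$, $e=p-p^\star\in\mathcal N$ and $\mathsf M=\theta^{-1}\mathsf P^\dagger-\frac\eta{1+\eta\mu}\Pi$. The bounds on $\mathsf P$ give $0\preceq\mathsf M\preceq2\eta I$. Eliminating $\tilde w$ yields

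$$\delta/\eta+\nabla\mathcal D(g)+\mu(w^+-g)+e^+=0,\qquad\Pi w^+=\mathsf M(e^+-e).\tag{10}$$

Pair the first identity with $w^+$. Writing $\|e\|_{\mathsf M}^2=\langle e,\mathsf Me\rangle$, the four inner products satisfy

$$
\begin{aligned}
2\langle\delta,w^+\rangle&=\|w^+\|^2-\|w\|^2+\|\delta\|^2,\\
2\langle w^+-g,w^+\rangle&=\|w^+\|^2-\|g\|^2+\|w^+-g\|^2,\\
2\langle e^+,w^+\rangle&\ge\|e^+\|_{\mathsf M}^2-\|e\|_{\mathsf M}^2,\\
\langle\nabla\mathcal D(g),w^+\rangle&\ge\tfrac12\mathcal D(g)+\tfrac\mu2\|g\|^2+(\tfrac1\tau-\tfrac12)\mathcal D(f^+)-(\tfrac1\tau-1)\mathcal D(f)-\tfrac1{4\eta}\|\delta\|^2 .
\end{aligned}
$$

For the last line, write $w^+=g+(\frac1\tau-1)(g-f)+(\frac1\tau-\frac12)(f^+-g)$. Apply strong convexity, convexity and smoothness to the three parts, respectively, and use $L\beta/2\le1/(4\eta)$.

Define $E=\frac1{2\eta}\|w\|^2+\frac12\|e\|_{\mathsf M}^2+(\frac1\tau-1)\mathcal D(f)$. Combining the four relations with (1) gives

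$$E-E^+\ge\tfrac\mu2\|w^+\|^2+\tfrac12\mathcal D(f^+)+Z,\qquad Z=\tfrac1{4\eta}\|\delta\|^2+\tfrac1{4L}\|\nabla\mathcal D(g)\|^2+\tfrac\mu2\|w^+-g\|^2 .$$

By (10) and Cauchy–Schwarz, $\|e^+\|^2\le(4/\eta+4L+2\mu)Z\le22LZ$. Hence $Z\ge\frac\tau{11}\|e^+\|_{\mathsf M}^2$. Since $\eta\mu=15\tau/19$, it follows that $E\ge(1+\frac{2\tau}{11})E^+$.

Initially $2\eta E\le R_E^2$ by (2), so after $T$ steps

$$\|w-w^\star\|^2\le(1+2\tau/11)^{-T}R_E^2 .$$

Each step uses one gradient and $O(\widehat\chi)$ affine calls, and $1/\tau=O(\sqrt{\kappa_f})$. The counts in Theorem 4.2 follow. ∎
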